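# The exact identifiability threshold for multi-view subspace learning via a weighted product of projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data sets recorded on the same subjects often have some signal directions in common and others of their own. When the signal ranks are a fixed fraction of the sample size, unrelated directions overlap by chance, while noise blurs the shared ones. We find the exact condition under which the two can be told apart. Our model has Gaussian noise of any fixed level, arbitrary bounded signal spectra, and finitely many aligned directions inside subspaces that are otherwise in generic position. Each view enters through one number, its effective rank ratio $q_k^*$. The joint rank can be recovered in polynomial time if $\sum_k(1-q_k^*)>1$, and by no method if the inequality is reversed. For two views, this boundary is attained by a product of weighted, centered projections. Its eigenvalues approach one for joint directions, approach squared cosines for sufficiently aligned individual directions, and otherwise lie in a disk of explicit radius. No method can detect alignments weaker than this radius. We also obtain exact thresholds for partially shared signals.

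## 1. Introduction

Multi-omics and multi-sensor studies measure several groups of features, or views, on one set of subjects. Following Lock et al. (2013), the signal in each view is commonly split into a joint part and an individual part. The first step of such an analysis is to decide how many directions are joint.

Sergazinov, Taeb and Gaynanova (2024) asked when this decision can be made reliably. They singled out three factors: the ratio of signal rank to dimension, the angles between individual subspaces, and the noise level. They showed that the spectrum of the product of two estimated projections falls into joint, non-orthogonal individual and noise groups, which separate when two perturbation terms are small. Their conditions are only sufficient. Thus, when the groups merge, one cannot tell whether the method or the data are at fault. They also left open the treatment of partially shared signals, and a noise bound for estimated subspaces that are not purely random.

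### 1.1. Our contributions

We give matching necessary and sufficient conditions in all three factors. Without noise, generic subspaces of relative dimensions $q_k$ have trivial intersection when $\sum_k(1-q_k)>1$. Our main finding is that this dimension count remains the exact criterion under noise, once $q_k$ is replaced by an explicit *effective rank ratio* $q_k^*\ge q_k$ (Theorem 3.3).

To attain the threshold, we weight every empirical singular vector by its estimated signal content and center the weights. The product of the resulting matrices has three groups of eigenvalues at known locations (Theorem 3.1), so no bootstrap is needed. A block version handles any number of views (Theorem 4.1).

The converse applies to every procedure that uses the full data, regardless of computing time. It covers any finite arrangement of joint, partially shared and non-orthogonal individual directions (Theorem 3.2).

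### 1.2. Related works

Yang and Ma (2025) and Song, Yang and Ma (2026) study optimal error rates for a joint subspace of given dimension. The dimension itself has been selected by perturbation bounds (Feng et al., 2018), alignment tests (Kim and Jung, 2026), and cutoffs from spiked models (Yoon et al., 2026).

Sharp thresholds are known at two edges of our model. One is noisy signals of bounded rank (Keup and Zdeborová, 2025; Baharav et al., 2025; Yang, Sen and Lu, 2026). The other is noiseless subspaces of proportional dimension, which is high-dimensional canonical correlation analysis (Wachter, 1980; Bao et al., 2019). The optimal two-view spectral algorithms of Du, Hu and Lepsveridze (2026) are closest in aim. To our knowledge, no exact threshold was known when proportional ranks and noise occur together. The likelihood then integrates over order $n^2$ nuisance parameters, and the marginal subspaces need not be consistently estimable.

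We borrow several tools. Our weights are a form of nonlinear shrinkage (Ledoit and Péché, 2011). The upper bound uses non-backtracking operators (Krzakala et al., 2013), the outlier argument of Tao (2013), and sequential conditioning of Haar matrices (Rangan et al., 2019). It also uses the decomposition behind Haagerup-type inequalities (Ricard and Xu, 2006). The converse uses a truncated second moment (Banks et al., 2018; Perry et al., 2018). Its new ingredient is that the posterior of an aligned direction is nearly uniform within narrow spectral windows, which lets us avoid evaluating the likelihood.

## 2. Model

### 2.1. Notation

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. A *frame* is a matrix with orthonormal columns, and *uniform* refers to the rotation-invariant distribution. Limits are taken as $n\to\infty$, in probability when random. Eigenvalues are counted with algebraic multiplicity.

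For square matrices $A_1,\dots,A_K$, let $\mathrm{NB}(A_k)$ be the block matrix whose $(k,l)$ block is $A_k$ if $k\neq l$ and zero otherwise. The blocks of its $m$th power are sums of products $A_{k_1}\cdots A_{k_m}$ over *reduced words*, in which consecutive letters differ.

### 2.2. Setup

We observe a fixed number $K\ge2$ of views
$$Y_k=X_k+Z_k\in\mathbb R^{n\times p_k},\qquad X_k=U_k\Sigma_kV_k^\top,\qquad \operatorname{rank}(X_k)=r_k .$$
The noise levels are known, and we rescale so that the noise entries are independent $N(0,1/n)$, independent of the signals. Let $P_k$ be the projection onto $\operatorname{col}(X_k)$. The joint subspace is $\mathcal J=\bigcap_k\operatorname{col}(X_k)$.

**Assumption 1** (Proportional ranks). We have $p_k/n\to\gamma_k\in(0,\infty)$ and $r_k/n\to q_k\in(0,1)$. The diagonal matrices $\Sigma_k$ are deterministic and bounded. The empirical law of their diagonal entries converges to a limit other than the point mass at zero.

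**Assumption 2** (Generic position). Fix frames $T_k\in\mathbb R^{D\times d_k}$ that do not depend on $n$, and put $\Pi_k=T_kT_k^\top$. Let $W\in\mathbb R^{n\times D}$ be a uniform frame and let $F_k=WT_k$. Given $W$, the signals are independent, and $\operatorname{col}(X_k)$ is uniform among $r_k$-dimensional subspaces containing $\operatorname{col}(F_k)$. The frame $U_k$ is a uniform basis of this subspace, and $V_k$ is an independent uniform frame.

Both assumptions hold throughout. We call $(T_k)$ the *geometry*. It specifies finitely many directions that may be joint, partially shared, or individual at prescribed angles. All other directions overlap only by chance. The law of a single view does not depend on the geometry. We write $\mathbb P$ for the law of the model, and $\mathbb P_0$ for the case $d_k\equiv0$ of independent views.

**Lemma 2.1** (Noiseless identifiability). *If $S\subseteq\{1,\dots,K\}$ and $\sum_{k\in S}(1-q_k)>1$, then for large $n$, almost surely, $\bigcap_{k\in S}\operatorname{col}(X_k)=\bigcap_{k\in S}\operatorname{col}(F_k)$.*

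All proofs are in Appendix A.

## 3. A New Perspective: The Effective Rank of a View

### 3.1. Centered projections in the noiseless setting

Let $K=2$ and $\rho_k^0=(1-q_k)/q_k$, and consider $(P_1/q_1-I)(P_2/q_2-I)$. Each joint direction has eigenvalue $\rho_1^0\rho_2^0$. On the plane of two principal vectors at angle $\phi$, the determinant is $\rho_1^0\rho_2^0$ and the trace is $(\cos^2\phi-q_1-q_2+2q_1q_2)/(q_1q_2)$. Both eigenvalues therefore have modulus $(\rho_1^0\rho_2^0)^{1/2}$ exactly when $\cos^2\phi\in[\lambda_-,\lambda_+]$, where
$$\lambda_\pm=q_1+q_2-2q_1q_2\pm2\{q_1q_2(1-q_1)(1-q_2)\}^{1/2}.$$
This is the interval of chance overlaps used as a noise bound by Sergazinov et al. (2024). Centering maps it to a circle, and in this form the picture extends to noisy data.

### 3.2. The weighted product in a noisy setting

Let $\lambda_{k,1}\ge\dots\ge\lambda_{k,n}$ be the eigenvalues of $Y_kY_k^\top$. Let $\hat u_{k,i}$ be its eigenvectors, with signs and null-space basis chosen uniformly. The empirical law of the eigenvalues converges to a deterministic measure $\mu_k$ (Dozier and Silverstein, 2007). Define
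$$m_k(z)=\int\frac{d\mu_k(\lambda)}{\lambda-z},\qquad m_k^0(z)=\frac{-1}{z+zm_k(z)+1-\gamma_k},$$
$$h_{k,\eta}(\lambda)=\frac1{q_k}\left\{1-(1-q_k)\frac{\operatorname{Im}m_k^0(\lambda+\mathrm i\eta)}{\operatorname{Im}m_k(\lambda+\mathrm i\eta)}\right\},\qquad h_k=\lim_{\eta\downarrow0}h_{k,\eta}. \tag{1}$$
By Lemma A.1, the limit exists $\mu_k$-almost everywhere, and $\|P_k\hat u_{k,i}\|^2\approx q_kh_k(\lambda_{k,i})$ for most $i$. We set
$$q_k^*=\Big(\int h_k^2\,d\mu_k\Big)^{-1}\in[q_k,1),\qquad\theta_k=1-q_k^*,\qquad\rho_k=\theta_k/q_k^* .$$
The effective rank ratio $q_k^*$ equals $q_k$ when almost every singular vector is pure signal or pure noise. It approaches one as the singular vectors become uninformative.

To estimate these quantities, fix a bandwidth $\eta>0$. Let $\hat h_k$ be $h_{k,\eta}$ computed from the empirical spectrum, $p_k/n$ and $r_k/n$. Average $\hat h_k(\lambda_{k,j})$ over $|j-i|\le\eta n$, and subtract the mean of these $n$ averages to obtain weights $a_{k,i}$. Put
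$$\widehat A_k=\sum_{i=1}^na_{k,i}\hat u_{k,i}\hat u_{k,i}^\top,\qquad\hat\rho_k=n^{-1}\operatorname{tr}\widehat A_k^2. \tag{2}$$
No knowledge of the signal singular values is used.

**Theorem 3.1** (Spectrum of the weighted product). *Let $K=2$, and let $\psi_1\le\psi_2\le\cdots$ be the principal angles between $\operatorname{col}(T_1)$ and $\operatorname{col}(T_2)$. Suppose that $q_1^*+q_2^*<1$, or equivalently that*
$$\varepsilon_*:=\left\{\frac{q_1^*q_2^*}{(1-q_1^*)(1-q_2^*)}\right\}^{1/2}<1.$$
*For every $t>0$ and every sufficiently small fixed $\eta$, with probability tending to one, the eigenvalues of $\widehat M=\widehat A_1\widehat A_2/(\hat\rho_1\hat\rho_2)$ consist of:*

1. *$\dim(\mathcal J)$ eigenvalues within $t$ of $1$;*
2. *one eigenvalue within $t$ of $\cos^2\psi_j$ for each $j$ with $\varepsilon_*<\cos^2\psi_j<1$;*
3. *remaining eigenvalues of modulus at most $\varepsilon_*+t$.*

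Noise therefore does not shift the first two groups. It only enlarges the disk that contains the third.

### 3.3. Exact thresholds

We next show that the radius $\varepsilon_*$ is a limit of the data. For any $K$ and any geometry, define
$$\Lambda=\Big\|\sum_{k=1}^K(1-q_k^*)\,\Pi_k\otimes\Pi_k\Big\|_2 .$$

**Theorem 3.2** (Detection of aligned directions).

1. *If $\Lambda>1$, a polynomial-time test distinguishes $\mathbb P$ from $\mathbb P_0$ with both error probabilities tending to zero.*
2. *If $\Lambda<1$, the law of the data under $\mathbb P$ is contiguous to its law under $\mathbb P_0$, so no test has both errors tending to zero. Moreover, every estimated subspace $\widehat{\mathcal S}$ of bounded dimension satisfies $\operatorname{tr}(P_{\widehat{\mathcal S}}WW^\top)\to0$.*

For two views, $\Lambda<1$ reduces to $(1-\theta_1)(1-\theta_2)>\theta_1\theta_2\cos^4\psi_1$, that is, $\cos^2\psi_1<\varepsilon_*$. Away from equality, $\widehat M$ thus has an eigenvalue outside its noise disk exactly when some test can detect an alignment.

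**Theorem 3.3** (Identifiability of joint and partially shared ranks). *Let $S$ satisfy $\sum_{k\in S}(1-q_k)>1$, and put $r_S=\dim\bigcap_{k\in S}\operatorname{col}(X_k)$.*

1. *Suppose $\sum_{k\in S}(1-q_k^*)>1$. For any finite collection of geometries, a single polynomial-time estimator equals $r_S$ with probability tending to one under each of them.*
2. *Suppose $\sum_{k\in S}(1-q_k^*)<1$, and fix $d\ge1$. Consider the geometry with $T_k=I_d$ for $k\in S$ and $d_k=0$ otherwise. No estimator of $r_S$ based on all $K$ views is consistent both under this geometry and under $\mathbb P_0$.*

Each view contributes its effective codimension $1-q_k^*$, and the contributions add. Shared directions can therefore be counted from sufficiently many weak views, even when no single scree plot has a gap.

## 4. Proposed Algorithm for Any Number of Views

Let $\kappa>0$ solve $\sum_k\rho_k/(\kappa+\rho_k)=1$. It is the Perron root of $\mathrm{NB}(\rho_k)$, with eigenvector $(\rho_k/(\kappa+\rho_k))_k$. We have $\kappa>1$ exactly when $\sum_k(1-q_k^*)>1$.

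**(i) Weighting.** Compute $\widehat A_k$ and $\hat\rho_k$ from (2), and compute $\hat\kappa$ from the $\hat\rho_k$.

**(ii) Joint rank.** Let $\hat r_{\mathcal J}$ be the number of eigenvalues of $\widehat N=\mathrm{NB}(\widehat A_k)$ within $t$ of $\hat\kappa$.

**(iii) Joint subspace.** Take the real invariant subspace of $\widehat N$ belonging to these eigenvalues. Let $\widehat{\mathcal J}$ be the span of the first $n$-dimensional blocks of its vectors.

**Theorem 4.1** (Recovery above the threshold). *Suppose $\sum_k(1-q_k^*)>1$. For all sufficiently small $t$, and then all sufficiently small fixed $\eta$, there is $c>0$ such that with probability tending to one*
$$\hat r_{\mathcal J}=\dim(\mathcal J),\qquad\|P_{\widehat{\mathcal J}}u\|\ge c\|u\|\quad\text{for all }u\in\mathcal J .$$

**Diagnostics.** One can plot the eigenvalues of $\widehat N/\hat\kappa$ with the circle of radius $\hat\kappa^{-1/2}$. If the circle encloses the point $1$, Theorem 3.3 indicates that the data are insufficient. This check uses only the marginal spectra, so it can be made before the views are compared.

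## 5. Conclusion

Under generic position, noise affects identifiability exactly as an increase of rank would, and a weighted product of projections attains the resulting limit.

Our results assume a bounded number of aligned directions, Gaussian noise of known level, and known rank ratios. They do not treat equality at the threshold or give a finite-sample choice of $t$ and $\eta$. The main remaining question is the threshold when the joint rank is itself proportional to $n$.

## Appendix A. Technical details

We use the following standard facts. For (F1)–(F3), see Meckes (2019) and Vershynin (2018).

**(F1)** Let $\|M\|_2\le1$, $0<\zeta\le1$, and let $d$ be fixed. If $F$ is a uniform $d$-frame in the range of a rank-$r$ projection $P$, then $\|F^\top MF-r^{-1}\operatorname{tr}(PM)I\|_2\le\zeta$ outside probability $Ce^{-c\zeta^2r}$. If $s\in\{\pm1\}^n$ is uniform, then $|s^\top Ms-\operatorname{tr}M|\le\zeta n$ outside probability $2e^{-c\zeta^2n}$.

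**(F2)** Put $f(Q)=-\frac12\log\det(I-Q^\top Q)$ for $\|Q\|_2<1$. For independent uniform $d$-frames in $\mathbb R^N$ with $N\ge2d$, the overlap $F^\top F'$ has density $\pi_N(Q)=c_Ne^{-(N-2d-1)f(Q)}$, where $c_N\asymp N^{d^2/2}$.

**(F3)** For $N\ge3$, Haar measure on $SO(N)$ satisfies $\operatorname{Ent}(\varphi)\le (C/N)\int\sum_{i<j}(\partial_{ij}\varphi)^2/\varphi$ for smooth $\varphi>0$. Here $\partial_{ij}$ differentiates along rotations of the $(i,j)$ plane. The inequality tensorizes.

**(F4)** The norm of a polynomial in independent normalized Gaussian orthogonal ensemble (GOE) matrices converges to its norm in free semicircular variables (Schultz, 2005).

### A.1. Analysis of a single view

We drop the index $k$. The law of $X$ is bi-orthogonally invariant, and given $(X,Y)$ the frame $F$ is uniform in $\operatorname{col}(X)$. We regard uniformly chosen full singular bases of $Y$ as part of the data, and express $X,P,F$ in these bases. Put $y_i=\lambda_i^{1/2}$, and set $X_{ij}=0$ for $j>p$. Fix $\bar y$ with $\bar y^2$ above the support of $\mu$ and $\mathbb P(\|Y\|_2\le\bar y)\to1$. We work on this event.

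For $\epsilon\in(0,1)$, cut $[0,\bar y]$ into finitely many intervals of length at most $\epsilon$, at points whose squares are not atoms of $\mu$. A *block* $b$ is the set of indices with $y_i$ in one interval. Its size satisfies $n_b/n\to\mu_b$. Constants $C$ do not depend on $n$ or $\epsilon$.

Since $\|X\|_F$ is fixed, the posterior of $(X,F)$ has density proportional to $e^\ell$ with respect to the prior, where $\ell=n\sum_iy_iX_{ii}$. Let $R_t=\exp\{t(e_ie_j^\top-e_je_i^\top)\}$. The prior is preserved by the two-sided flow $(R_tXR_t^\top,R_tF)$, defined for $i,j\le p$, and by the one-sided flow $(R_tX,R_tF)$. For the derivative $\partial$ along either flow,
$$\mathbb E(\partial\varphi\mid Y)=-\mathbb E(\varphi\,\partial\ell\mid Y). \tag{3}$$
Let $x_i=\mathbb E(X_{ii}\mid Y)$. Taking $\varphi=\partial\ell$ gives, for the two flows respectively,
$$\begin{aligned}\partial\ell&=n(y_i-y_j)(X_{ij}+X_{ji}),&\mathbb E\{(\partial\ell)^2\mid Y\}&=2n(y_i-y_j)(x_i-x_j),\\ \partial\ell&=n(y_iX_{ji}-y_jX_{ij}),&\mathbb E\{(\partial\ell)^2\mid Y\}&=n(y_ix_i+y_jx_j).\end{aligned}$$
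The first line shows that $x_i$ is monotone in $i\le\min(n,p)$.

For $i,j$ in a common block, we use the one-sided flow in the lowest block and the two-sided flow elsewhere. The values $S_{ij}=\partial_{ij}\ell$ form a skew-symmetric matrix $S_b$. Let $\Delta_b$ be $\|X\|_2$ for the lowest block, and the oscillation of $x_i$ on $b$ otherwise. By monotonicity,
$$\mathbb E(S_{ij}^2\mid Y)\le2n\epsilon\Delta_b,\qquad\sum_b\Delta_b\le3\|X\|_2,\qquad\|S_b\|_2\le Cn. \tag{4}$$

Let $\lambda(t)$, $0<t<1$, be the decreasing quantile function of $\mu$.

**Lemma A.1** (Signal content of singular vectors). *The limit $h$ in (1) exists $\mu$-almost everywhere. It is nonconstant, takes values in $[0,1/q]$, and has $\int h\,d\mu=1$. The step function equal to $P_{ii}$ on $((i-1)/n,i/n]$ converges in $L^2(0,1)$ to $q\,h\circ\lambda$.*

*Proof.* Take a unit vector $w\perp\operatorname{col}(X)$. Given $X$, in the original coordinates, $\xi=Y^\top w\sim N(0,I_p/n)$ is independent of the remaining rows $Y_-$. For $\operatorname{Im}z>0$, the Schur complement gives
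$$w^\top(YY^\top-z)^{-1}w=-\{z+z\,\xi^\top(Y_-^\top Y_--z)^{-1}\xi\}^{-1}.$$
The quadratic form in $\xi$ has conditional variance $O(1/n)$. By interlacing, its conditional mean tends to $m(z)+(1-\gamma)/z$. The display is bounded, so it converges to $m^0(z)$ in $L^1$.

Average over a basis of $\operatorname{col}(X)^\perp$. It follows that $r^{-1}\sum_iP_{ii}\delta_{\lambda_i}$ converges weakly to the probability measure $\nu$ with Stieltjes transform $\{m-(1-q)m^0\}/q$. Since $P_{ii}\le1$, we have $\nu\le\mu/q$. The function $h_\eta$ is the ratio of the Poisson integrals of $\nu$ and $\mu$. By the differentiation theorem for measures, it converges $\mu$-almost everywhere to $h=d\nu/d\mu$. The means of $\nu$ and $\mu$ differ by $(1-q)\lim\|X\|_F^2/r>0$, so $h$ is nonconstant.

Now apply (3) to $\varphi=P_{ij}(P_{ii}-P_{jj})$, for which $\partial_{ij}\varphi=4P_{ij}^2-(P_{ii}-P_{jj})^2$. Conditionally on $Y$,
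$$\mathbb E(P_{ii}-P_{jj})^2\le4\mathbb EP_{ij}^2+\mathbb E|P_{ij}S_{ij}|.$$
Let $\bar P_b$ be the mean of $P_{ii}$ on $b$. Sum over $i\ne j$ in $b$, and use $\sum_{i,j\in b}P_{ij}^2\le n_b$, Cauchy–Schwarz and (4). This gives
$$\mathbb E\sum_{i\in b}(P_{ii}-\bar P_b)^2\le2+(nn_b\epsilon\Delta_b)^{1/2}.$$
The sum over blocks is at most $Cn\epsilon^{1/2}+o(n)$. On blocks with $\mu_b>0$, weak convergence shows that $\bar P_b$ tends to the $\mu$-average of $qh$ over the corresponding interval. These piecewise averages tend to $qh$ in $L^2(\mu)$ as $\epsilon\to0$. ∎

**Lemma A.2** (Estimated weights). *For fixed $\eta$, there is a continuous function $a_\eta$ on $[0,1]$ with integral zero such that $\max_i|a_i-a_\eta(i/n)|\to0$. Moreover,*
$$\hat\rho\to v:=\int a_\eta^2,\qquad r^{-1}\operatorname{tr}(P\widehat A)\to\alpha:=\int a_\eta\cdot(h\circ\lambda),$$
*and both $v$ and $\alpha$ tend to $\rho$ as $\eta\to0$.*

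*Proof.* We have $\hat h\to h_\eta$ uniformly on compact sets. The weights therefore converge uniformly to the centered moving average $a_\eta$ of $h_\eta\circ\lambda$, which is continuous. The two limits follow from this and Lemma A.1. As $\eta\to0$, bounded convergence and the $L^2$ convergence of moving averages give $a_\eta\to h\circ\lambda-1$ in $L^2$. Finally, $\int(h-1)^2d\mu=\int(h-1)h\,d\mu=\rho$. ∎

### A.2. Proofs of Theorems 3.1, 4.1 and 3.2(1)

**Lemma A.3** (Outliers). *Fix $\eta$ and symmetric matrices $\Omega_k$ of a common fixed size. Put $N=\mathrm{NB}(\widehat A_k\otimes\Omega_k)$ and $N_0=\mathrm{NB}(\alpha_k\Pi_k\otimes\Omega_k)$. Let $R^2$ exceed the spectral radius of $\mathrm{NB}(v_k\Omega_k\otimes\Omega_k)$, and suppose that $N_0$ has no eigenvalue of modulus $R$.*

*Then the eigenvalues of $N$ in $\{|z|\ge R\}$ converge, with multiplicities, to those of $N_0$. On compact subsets of this region that avoid the spectrum of $N_0$, the resolvent $(z-N)^{-1}$ is bounded with probability tending to one. Its compression to the copies of $\operatorname{col}(W)$ converges there uniformly to $(z-N_0)^{-1}$.*

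*Proof.* In an orthonormal basis $[W,W_\perp]$, write
$$\widehat A_k=\begin{pmatrix}C_k&B_k^\top\\B_k&A_k'\end{pmatrix}.$$
By Assumption 2, we may take $B_k=O_kB_k^0$ and $A_k'=O_kD_kO_k^\top$. Here the $O_k$ are independent Haar orthogonal matrices, independent of $(C_k,B_k^0,D_k)_k$. With probability tending to one all these matrices are bounded, and $n^{-1}\operatorname{tr}D_k\to0$.

**The aligned block.** By (F1) and Lemma A.2, $F_k^\top\widehat A_kF_k\to\alpha_kI$. Given $(Y_k,F_k)$, the other directions of $\operatorname{col}(W)$ are uniform in $\operatorname{col}(F_k)^\perp$. Since $\operatorname{tr}\widehat A_k=0$, all entries involving them vanish in the limit. Thus $C_k\to\alpha_k\Pi_k$.

**The cross terms.** We claim that for every reduced word and every $m\ge0$,
$$B_{k_0}^\top A_{k_1}'\cdots A_{k_m}'B_{k_{m+1}}\to0. \tag{5}$$
Condition on $(B_k^0,D_k)_k$ and reveal all $B_k$. Apply the factors to a column of $B_{k_{m+1}}$ from right to left, revealing one matrix-vector product at a time. At each stage, $O_k$ is known on a subspace $\mathcal V_k$ of bounded dimension, and is a uniform isometry from $\mathcal V_k^\perp$ to $(O_k\mathcal V_k)^\perp$.

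We show by induction that the current vector $w$ is asymptotically orthogonal to $O_k\mathcal V_k$ for every $k$ other than the last letter used. Initially this holds by independence. Let $k$ be the next letter. Up to $o(1)$, the vector $x=O_k^\top w$ is uniform on a sphere in $\mathcal V_k^\perp$. Since $n^{-1}\operatorname{tr}D_k\to0$, the vector $D_kx$ is asymptotically orthogonal to $\mathcal V_k+\operatorname{span}(x)$. Hence, up to $o(1)$, $O_kD_kx$ is conditionally uniform on a sphere of bounded codimension. This completes the induction. As $\operatorname{col}(B_{k_0})\subseteq O_{k_0}\mathcal V_{k_0}$, (5) follows.

**The bulk.** The monotone rearrangement of $a_\eta$ is continuous. By interlacing, the ordered eigenvalues of $A_k'$ converge uniformly to it. Give a GOE matrix $G_k$ the same ordered eigenvectors as $A_k'$. Then $A_k'$ is within $o(1)$ in norm of a fixed continuous function of $G_k$. By (F4), norms of polynomials in the $A_k'$ converge to their norms in free centered variables $\mathsf a_k$ with variances $v_k$.

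Realize the $\mathsf a_k$ on the free product Hilbert space, and let $E_k$ project onto the words beginning with $k$. Then
$$\mathsf a_k=\mathsf c_k+\mathsf d_k+\mathsf c_k^*,\qquad\mathsf c_k=E_k\mathsf a_k(1-E_k),\quad\mathsf d_k=E_k\mathsf a_kE_k,\quad\mathsf c_k^*\mathsf c_k=v_k(1-E_k).$$
Split $\mathsf N=\mathrm{NB}(\mathsf a_k\otimes\Omega_k)$ accordingly as $\mathsf N_++\mathsf N_\circ+\mathsf N_-$. The $E_k$ are mutually orthogonal, so $\mathsf N_-\mathsf N_+=\mathsf N_-\mathsf N_\circ=\mathsf N_\circ\mathsf N_+=\mathsf N_\circ^2=0$. Therefore
$$\mathsf N^m=\sum_{j=0}^m\mathsf N_+^j\mathsf N_-^{m-j}+\sum_{j=0}^{m-1}\mathsf N_+^j\mathsf N_\circ\mathsf N_-^{m-1-j}.$$
Let a word as a subscript denote the corresponding product. Distinct reduced words of equal length satisfy $\mathsf c_w^*\mathsf c_{w'}=0$. Using adjoints for $\mathsf N_-$, we obtain
$$\|\mathsf N_\pm^j\|^2\le C\sum_{|w|=j}v_w\|\Omega_w\|_F^2\le C\|\mathrm{NB}(v_k\Omega_k\otimes\Omega_k)^j\|_2 .$$
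The last step uses $\|\Omega_w\|_F^2=\operatorname{vec}(I)^\top(\Omega_w\otimes\Omega_w)\operatorname{vec}(I)$. Hence $\limsup_m\|\mathsf N^m\|^{1/m}<R$.

Put $N'=\mathrm{NB}(A_k'\otimes\Omega_k)$. Each power of $N'$ is an array, of one fixed size, of polynomials in the $A_k'$. So there are $m$ and $R_1<R$ such that $\|N'^m\|_2\le R_1^m$ with probability tending to one. The Neumann series of $(z-N')^{-1}$ then converges geometrically, uniformly on $|z|\ge R$.

**Conclusion.** The Schur complement of $z-N'$ in $z-N$ is
$$z-\mathrm{NB}(C_k\otimes\Omega_k)-\sum_{m\ge0}z^{-m-1}\,\mathrm{NB}(B_k^\top\otimes\Omega_k)\,N'^m\,\mathrm{NB}(B_k\otimes\Omega_k),$$
where $\mathrm{NB}$ is applied to rectangular blocks in the same way. Each summand vanishes in the limit by (5). The Schur complement therefore differs from $z-N_0$ by $o(1)$, uniformly on $|z|\ge R$. Rouché's theorem and block inversion give the claims. ∎

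*Proof of Theorem 3.1.* Take $\Omega_k=1$. We have $\det(z-N)=\det(z^2-\widehat A_1\widehat A_2)$ and $\det(z-N_0)=\det(z^2-\alpha_1\alpha_2\Pi_1\Pi_2)$. The spectral radius of $\mathrm{NB}(v_k)$ is $(v_1v_2)^{1/2}$. The nonzero eigenvalues of $\Pi_1\Pi_2$ are the nonzero $\cos^2\psi_j$, and by Lemma 2.1 exactly $\dim(\mathcal J)$ of them equal one. Apply Lemma A.3, divide by $\hat\rho_1\hat\rho_2$, and take $\eta$ small in Lemma A.2. ∎

*Proof of Theorem 4.1.* The nonzero eigenvalues of $\mathrm{NB}(\rho_k\Pi_k)$ are those of the symmetric matrix with quadratic form
$$\sum_{k\ne l}(\rho_k\rho_l)^{1/2}\langle T_kx_k,T_lx_l\rangle\le\sum_{k\ne l}(\rho_k\rho_l)^{1/2}\|x_k\|\|x_l\|\le\kappa\sum_k\|x_k\|^2.$$
Equality requires the $T_kx_k$ to be one common vector scaled by the entries of a Perron vector. Thus $\kappa$ has multiplicity $\dim\bigcap_k\operatorname{col}(T_k)$, which is $\dim(\mathcal J)$ by Lemma 2.1. The corresponding eigenvectors of $\mathrm{NB}(\rho_k\Pi_k)$ are $(c_ky)_k$, with fixed $c_k>0$ and $y$ in this intersection. The same description holds with $\alpha_k$ in place of $\rho_k$.

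Take $2t$ smaller than the distance from $\kappa$ to $\kappa^{1/2}$ and to the other eigenvalues. Lemmas A.2 and A.3 give the count. They also show that the Riesz projector of $\widehat N$ for these eigenvalues is bounded, and that its compression converges to the Riesz projector of $N_0$. For a unit vector $u\in\mathcal J$, it maps $(c_ku)_k$ to a bounded vector whose first block lies in $\widehat{\mathcal J}$ and has inner product $c_1+o(1)$ with $u$. This holds uniformly in $u$. ∎

*Proof of Theorem 3.2(1).* Since $\Lambda>1$, there is $z>1$ such that $\sum_k\rho_k(z+\rho_k)^{-1}\Pi_k\otimes\Pi_k$ fixes a vector $x\neq0$. The vectors $x_k=\rho_k(z+\rho_k)^{-1}(\Pi_k\otimes\Pi_k)x$ sum to $x$. They form an eigenvector of $\mathrm{NB}(\rho_k\Pi_k\otimes\Pi_k)$ with eigenvalue $z$, so this matrix has spectral radius $\kappa_\Pi>1$.

Apply Lemma A.3 with $\Omega_k=\Pi_k$ and small $\eta$. The spectral radius of $N$ is close to $\kappa_\Pi$ under $\mathbb P$. Under $\mathbb P_0$ we have $N_0=0$, so it is at most $\kappa_\Pi^{1/2}$ plus an arbitrarily small constant. ∎

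### A.3. Proof of Theorem 3.2(2)

We return to a single view with $d\ge1$. Let $L(F,Y)$ be the posterior density of $F$ with respect to the uniform law. By Bayes' rule, it is also the density of $Y$ given $F$ with respect to the marginal law of $Y$.

Any two frames are related by an orthogonal $R$ with $\operatorname{rank}(R-I)\le2d$. Replacing $X$ by $RX$ changes $\ell$ by at most $4dn\|X\|_2\bar y$. Since $L$ integrates to one,
$$L\le e^{C_0n}. \tag{6}$$

Let $F_b$ consist of the rows of $F$ in block $b$, and let $\nu_b$ be the $\nu$-mass of that block. By (F1) and the proof of Lemma A.1, $F_b^\top F_b\to\nu_bI$. Call $b$ *active* if $\mu_b>0$ and $\nu_b\ge\epsilon^{1/2}\mu_b$. The inactive blocks have total $\nu$-mass at most $\epsilon^{1/2}$. Put
$$\mathbb G=\prod_{b\text{ active}}SO(n_b),\qquad\bar L(F,Y)=\int_{\mathbb G}L(RF,Y)\,dR.$$

**Lemma A.4** (Near uniformity within blocks). *We have $\mathbb P(L>e^{n\epsilon^{1/4}}\bar L)\le C\epsilon^{1/4}+o(1)$.*

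*Proof.* Restrict to data with $n_b/n\in[\mu_b/2,2\mu_b]$ for all active blocks. Let $\Gamma_b=(\partial_{ij}\log L)_{i,j\in b}$. Applying (F3) to $R\mapsto L(RF,Y)$ and integrating over $F$ gives
$$\mathbb E\log(L/\bar L)\le\sum_{b\text{ active}}\frac C{n\mu_b}\mathbb E\|\Gamma_b\|_F^2 .$$
Applying (3) to functions of $F$ shows that $\Gamma_b=\mathbb E(S_b\mid F,Y)$. Rotations that fix $F_b$ leave $L$ unchanged, so the compression of $\Gamma_b$ to $\operatorname{col}(F_b)^\perp$ is zero. Thus $\|\Gamma_b\|_F^2\le2\|\Gamma_bP_{\operatorname{col}(F_b)}\|_F^2$.

This quantity is always at most $Cn^2$ by (4). When $F_b^\top F_b\succeq\nu_bI/2$, an event of probability tending to one, it is at most $4\|\Gamma_bF_b\|_F^2/\nu_b$. Now use Jensen's inequality, the bound $\mathbb E(F_bF_b^\top\mid X,Y)\preceq(d/r)I$, and (4):
$$\mathbb E\|\Gamma_b\|_F^2\le\frac{4d}{r\nu_b}\mathbb E\|S_b\|_F^2+o(n^2)\le Cn^2\epsilon\,\frac{\mu_b^2}{\nu_b}\,\mathbb E\Delta_b+o(n^2).$$
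Since $\mu_b/\nu_b\le\epsilon^{-1/2}$, we get $\mathbb E\log(L/\bar L)\le Cn\epsilon^{1/2}+o(n)$. The negative part of the logarithm has mean at most $\mathbb E(\bar L/L)\le1$. Markov's inequality completes the proof. ∎

Choose $o_n\to0$ slowly. Let $\mathcal T$ be the event that $\|Y\|_2\le\bar y$ and that $|n_b/n-\mu_b|+\|F_b^\top F_b-\nu_bI\|_2\le o_n$ for all $b$. Let $\mathcal G$ be the event that $\mathcal T$ holds, that $L\le e^{n\epsilon^{1/4}}\bar L$, and that the $L^2$ error in Lemma A.1 is at most $o_n$. Then $\mathbb P(\mathcal G)\ge1-C\epsilon^{1/4}-o(1)$. Define
$$\tilde L(F,Y)=L(F,Y)\,\mathbb P(\mathcal G\mid F,Y),\qquad g=\mathbb E_Y\{\tilde L(F,Y)\tilde L(F',Y)\},$$
where $F,F'$ are fixed frames in the original coordinates. By rotation invariance, $g$ is a function of $Q=F^\top F'$. If $(X,F)$ and $(X',F')$ are independent posterior samples, then $g\pi_n$ is the density of their overlap, restricted to the event that both satisfy $\mathcal G$.

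For a noiseless view, $g$ would be $\pi_r/\pi_n\asymp e^{(n-r)f}$. The next lemma shows that a noisy view obeys essentially the same bound with $r$ replaced by $nq^*$.

**Lemma A.5** (Overlap bound). *Fix $\chi\in(0,q^*)$ and $s\ge1$. For all sufficiently small $\epsilon$, the functions $g\,e^{-n(\theta+\chi)f}$ are bounded in $L^s(\pi_n)$ as $n\to\infty$.*

*Proof.* **A global bound.** We first show that for large $n$ and almost every $Q$,
$$g(Q)\le\exp[n\{\theta f(Q)+\omega(\epsilon)\}],\qquad\text{where }\omega(\epsilon)\to0\text{ as }\epsilon\to0. \tag{7}$$
By (6), it suffices to consider the compact set $\{f\le C_0/\theta\}$.

We have $\tilde L\le e^{n\epsilon^{1/4}}\bar L1_{\mathcal T}$, and $\bar L1_{\mathcal T}$ is a $\mathbb G$-invariant sub-probability density. So $g\pi_n$ is at most $e^{2n\epsilon^{1/4}}$ times a mixture of densities of $Q=F^\top RF'$, where $F,F'$ satisfy $\mathcal T$ and $R$ is uniform on $\mathbb G$. For fixed $F,F'$,
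$$Q=\sum_{b\text{ active}}(F_b^\top F_b)^{1/2}\,\Xi_b\,(F_b'^\top F_b')^{1/2}+\sum_{b\text{ inactive}}F_b^\top F_b',$$
with independent $\Xi_b\sim\pi_{n_b}$. From here on, sums run over active blocks. For large $n$, we have $\|Q-\sum_b\nu_b\Xi_b\|_2\le2\epsilon^{1/2}$.

Solve for one $\Xi_b$ in terms of $Q$ and the others, and integrate the others over their bounded ranges. The Jacobian is bounded in $n$. By (F2), the density of $Q$ is at most
$$n^{O(1)}\sup\exp\Big\{-(1-o(1))\,n\sum_b\mu_bf(\Xi_b)\Big\}, \tag{8}$$
where the supremum is subject to $\|Q-\sum_b\nu_b\Xi_b\|_2\le2\epsilon^{1/2}$.

Put $h_b=\nu_b/\mu_b$, so that $\sum_b\nu_bh_b\le\int h^2d\mu=1/q^*$. Let $|||\cdot|||$ be the Schatten norm of order $2j$. The triangle and Hölder inequalities, followed by Jensen's inequality, give
$$\Big|\Big|\Big|\sum_b\nu_b\Xi_b\Big|\Big|\Big|^{2j}\le\Big(\sum_b\nu_bh_b^{1/(2j-1)}\Big)^{2j-1}\sum_b\mu_b|||\Xi_b|||^{2j}\le\frac1{q^*}\sum_b\mu_b|||\Xi_b|||^{2j}.$$
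Divide by $2j$ and sum over $j\ge1$ to obtain $q^*f(\sum_b\nu_b\Xi_b)\le\sum_b\mu_bf(\Xi_b)$. Insert this in (8), divide by $\pi_n$, and use uniform continuity of $f$ near the compact set. This proves (7).

**Small overlaps.** For two posterior samples, put $H=F^\top P'F$ and $\beta=q/q^*$. Fix a small $\zeta\in(0,\beta/2)$. Split $g=g_1+g_2$ according to whether $\|H-\beta I\|_2\le\zeta$ or not.

Given $(Y,X,F,X')$, the frame $F'$ is uniform in $\operatorname{col}(X')$. Hence $Q$ has conditional density $\det(H)^{-d/2}\pi_r(H^{-1/2}Q)$. We have $r/(n\beta)\to q^*$ and $f(Q)\ge\|Q\|_F^2/2$. Choosing $\zeta$ small in terms of $\chi$ therefore gives
$$g_1(Q)\le C\exp\{nf(Q)-n(q^*-\chi/2)\|Q\|_F^2/2\}. \tag{9}$$

Next we bound the mass of $g_2$. If both samples satisfy the $L^2$ condition in $\mathcal G$, then $r^{-1}\sum_iP_{ii}P_{ii}'=\beta+o(1)$. The posterior is invariant under flipping the signs of matching rows and columns of $X'$, and this preserves the diagonal of $P'$. Random signs $\sigma$ turn $\operatorname{tr}(PP')$ into $\sigma^\top(P\circ P')\sigma$, where the entrywise product satisfies $\|P\circ P'\|_2\le1$. Apply (F1) first to $\sigma$ and then to $F$. We obtain
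$$\int g_2\,\pi_n\le Ce^{-cn}, \tag{10}$$
where $c>0$ depends on $\zeta$ but not on $\epsilon$.

**Combining the bounds.** Choose $\delta<c/(2s)$ so small that $\|Q\|_F^2/2\ge(1-\chi/2)f(Q)$ on $\{f<\delta\}$. Then take $\epsilon$ with $\omega(\epsilon)\le\chi\delta$. On $\{f\ge\delta\}$, (7) gives $g\le e^{n(\theta+\chi)f}$. On $\{f<\delta\}$, (9) gives $g_1\le Ce^{n(\theta+\chi)f}$. On the same set, (7) gives $g_2\le e^{2n\delta}$, so by (10) the integral of $g_2^s\pi_n$ over it is at most $Ce^{2sn\delta-cn}\to0$. ∎

*Proof of Theorem 3.2(2).* For $Q\in\mathbb R^{D\times D}$, write $Q_k=T_k^\top QT_k$. Take $\chi$ small enough that $\Lambda'=\Lambda+K\chi<1$. We claim that
$$\sum_k(\theta_k+\chi)f(Q_k)\le\Lambda'f(Q). \tag{11}$$
By the definition of $\Lambda$, this holds with $\|\cdot\|_F^2$ in place of $f$. Since $Q\mapsto Q_k$ does not increase the spectral norm, it also holds for
$$\sum_i(\sigma_i(Q)-t)_+^2=\min_{\|Q'\|_2\le t}\|Q-Q'\|_F^2,$$
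where $\sigma_i(Q)$ are the singular values. In one variable, $f(x)=x^2/2+\frac12\int_0^1f'''(t)(x-t)_+^2dt$ with $f'''\ge0$. Integrating over $t$ proves (11).

The law of the data restricted to $\bigcap_k\mathcal G_k$ has density $\tilde{\mathcal L}=\mathbb E_W\prod_k\tilde L_k(WT_k,Y_k)$ with respect to $\mathbb P_0$. Views with $d_k=0$ are omitted from the product. Let $Q=W^\top W'$ for independent uniform frames. Choose $s'>1$ with $s'\Lambda'<1$, and define $s$ by $K/s+1/s'=1$. By Hölder's inequality, Lemma A.5, (11) and (F2),
$$\mathbb E_0\tilde{\mathcal L}^2=\mathbb E\prod_kg_k(Q_k)\le O(1)\big\{\mathbb Ee^{ns'\Lambda'f(Q)}\big\}^{1/s'}=O(1). \tag{12}$$
If $\mathbb P_0(\mathcal B_n)\to0$, Cauchy–Schwarz now gives $\limsup\mathbb P(\mathcal B_n)\le C\epsilon^{1/4}$. Letting $\epsilon\to0$ proves contiguity.

For estimation, let $W,W'$ be independent samples from the posterior given all views, and let $\mathcal L$ be the untruncated likelihood ratio. For $a,t>0$, we have $\mathbb P(\mathcal L<a)\le a$. Hence
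$$\mathbb P(\|W^\top W'\|_F>t)\le C\epsilon^{1/4}+o(1)+a+a^{-1}\mathbb E\Big\{1_{\|Q\|_F>t}\prod_kg_k(Q_k)\Big\}.$$
The last expectation tends to zero, as we see by inserting the indicator in the final factor of (12). Therefore $\mathbb E\|\mathbb E(WW^\top\mid\text{data})\|_F^2=\mathbb E\|W^\top W'\|_F^2\to0$. Cauchy–Schwarz gives the claim for $\widehat{\mathcal S}$. ∎

### A.4. Proofs of Lemma 2.1 and Theorem 3.3

*Proof of Lemma 2.1.* For large $n$, almost surely $\operatorname{col}(X_k)\cap\operatorname{col}(W)=\operatorname{col}(F_k)$. The projections of the spaces $\operatorname{col}(X_k)$ onto $\operatorname{col}(W)^\perp$ are independent uniform subspaces of dimensions $r_k-d_k$. Their codimensions over $k\in S$ sum to more than $n$, so they almost surely intersect trivially. Any common vector therefore lies in $\operatorname{col}(W)$, and hence in every $\operatorname{col}(F_k)$ with $k\in S$. ∎

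*Proof of Theorem 3.3.* For part 1, apply Theorem 4.1 to the views in $S$, with $t$ and $\eta$ small enough for each of the finitely many geometries. For part 2, Lemma 2.1 gives $r_S=d$ under the stated geometry and $r_S=0$ under $\mathbb P_0$. This geometry has $\Lambda=\sum_{k\in S}(1-q_k^*)<1$. By Theorem 3.2, an estimator that equals zero with $\mathbb P_0$-probability tending to one also does so under $\mathbb P$. ∎
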